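# RECONSTRUCTING POLYNOMIALS WITH QUERIES: EXPONENTIAL LOWER BOUNDS WHEN THE SOLUTION IS UNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a black box $f:\mathrm{GF}(q)^n\to\mathrm{GF}(q)$ equals a degree $d$ polynomial $p$ on a set $D$ and is random elsewhere. We ask how many queries are needed to evaluate $p$. For $d\le q/5$ and sufficiently large $\ell\le d$ and $n$, we construct a set $D$ of density at least $(d-\ell)/q$ for which $p$ is, with high probability, the unique best fit, and yet evaluating $p$ takes $2^{\Omega(\ell)}$ queries or symbols of advice. So just below agreement $d/q$, even implicit reconstruction with list size one is exponentially hard.

Call the least density of a subset of $D$ on which two distinct degree $d$ polynomials differ the *margin* of $D$. Margin $\Theta((d/q)^2/M)$ can force cost $2^{\Omega(M)}$, for all sufficiently large $M\le d/8$. Margin a large constant times $(d/q)^2$ always allows $q^{O(1)}$ queries, with no bound on time. Our construction also gives exponential query lower bounds for estimating the agreement of a function with degree $d$ polynomials to within a small constant times $d/q^2$.

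**Key words.** Multivariate polynomials, noisy reconstruction, query complexity, low-degree testing.

## 1. Introduction

Goldreich, Rubinfeld and Sudan [12] showed how to find all degree $d$ polynomials that agree with a black box over $F=\mathrm{GF}(q)$ on a $\delta=\Omega(\sqrt{d/q})$ fraction of the inputs. They identified two obstacles to improving their algorithm. First, a polynomial has $\binom{n+d}{d}$ coefficients, which accounts for an exponential dependence on $d$. Second, slightly below $\delta=d/q$ there may be exponentially many solutions.

Both obstacles concern only the length of the output. As they point out, the first disappears for *implicit* reconstruction, where the output is a list of oracle machines that evaluate the solutions. Indeed, implicit reconstruction takes polynomial time for $\delta=\Omega(\sqrt{d/q})$ [22]. The second obstacle disappears if the solution is promised to be unique.

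We ask whether any difficulty remains once both are removed. We work in the noise model of [12, Section 5].

**Given:** Oracle access to a *planted* function $f:F^n\to F$. It equals an unknown degree $d$ polynomial $p$ on a set $D$. Its other values (the *noise*) are independent and uniform.

**Output:** An oracle machine that computes $p$.

Write $\mu(D)=|D|/q^n$, and define the *margin*
$$m_d(D)=\min_{P\ne0,\ \deg P\le d}\ \Pr_x[x\in D\text{ and }P(x)\neq0].$$
For large $n$, the agreement of $p$ with $f$ exceeds that of every other polynomial by essentially $m_d(D)$ (Lemma 2.2). The *cost* of $D$ is the least $r$ such that $p$ can be evaluated with $r$ queries, given $r$ field elements of advice and full knowledge of $D$ (Definition 2.1).

### 1.1. Our Results

In the lower bounds below, $d\le q/5$, the parameters $\ell,M,d$ exceed an absolute constant, and $n\ge d+20\log_2q$ suffices. All the bounds are unconditional and allow adaptive queries.

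- **Hardness just below $d/q$** (Theorem 3.5). For $\ell\le d$, there is a set of density at least $(d-\ell)/q$, margin $\Omega(\ell/q^2)$ and cost $2^{\Omega(\ell)}$.
- **A trade-off with the margin** (Theorem 3.4). For $M\le d/8$, there is a set of density and margin $\Theta((d/q)^2/M)$ and cost $2^{\Omega(M)}$.
- **Hardness of weak approximation** (Theorem 4.1). Suppose $d\le\sqrt q/2$ and the characteristic is not 3. There is a set of cost $2^{\Omega(d)}$ for which, with high probability, $p$ has agreement $1/q+\Omega(1/q^2)$ and every other degree $d$ polynomial has agreement at most $1/q+O(d^2/q^3)$.
- **The exponent 2 is optimal** (Theorem 5.1). For an absolute constant $C$, margin at least $C(d/q)^2$ allows $p$ to be evaluated with $q^{O(1)}$ queries, without advice or knowledge of $D$.
- **Hardness of estimating the agreement** (Theorem 6.1). For $M\le d/20$, estimating the best agreement of a function with a degree $d$ polynomial, to within a small constant times $\min\{1/q,(d/q)^2/M\}$, takes $2^{\Omega(M)}$ queries.

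**Additional Remarks:**

1. If $\mu(D)\ge(d+1)/q$ and $d+1<q$, then by averaging every point outside $D$ lies on a line with $d+1$ points of $D$. The cost is then at most $d+1$. So the first result cannot be extended past $d/q$ in this model.
2. When $n$ and $q$ are $\Theta(d)$, a bound of $2^{\Omega(d)}$ is a fixed power of $\binom{n+d}{d}$. In this range implicit reconstruction saves at most a polynomial amount over writing out all the coefficients.
3. For $d=1$, any advantage $\epsilon$ over $1/q$ can be exploited in time $\mathrm{poly}(n/\epsilon)$ [12, Theorem 2.1]. The third result rules out an implicit $\mathrm{poly}(n,d,q,1/\epsilon)$ analogue, even one that need only find a single polynomial with advantage $\epsilon^{1.4}$.
4. A gap remains. Our bound becomes superpolynomial in $q$ only when $M=\omega(\log q)$. Also, Theorem 5.1 concerns planted functions only, and does not bound running time.

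### 1.2. A Coding Theory Perspective

Think of the complement of $D$ as a set of erasures in a Reed–Muller codeword. The punctured code has relative distance $m_d(D)/\mu(D)$. This is a constant in our second result, and is $1-O(d^2/q)$ in the third. Thus an inverse-polynomial fraction of the coordinates may determine the codeword very robustly, while no subexponential number of them reveals anything about certain other coordinates.

### 1.3. Related Previous Work

*List size:* For a fixed degree and a fixed prime field, lists are bounded at agreement $d/q+\epsilon$ [5]. Constant-rate Reed–Solomon codes over prime fields can now be list decoded up to capacity [7]. In small characteristic, lists can be superpolynomial beyond the Johnson radius [4, 2]. Such lower bounds say nothing about instances with a single solution.

*Query lower bounds:* The general lower bounds for local list decoding in [21] are polynomial in $1/\epsilon$. Bounds that can be exponential in $d$ are known for testing against an *online* adversary, who erases points in response to the queries (see [18]). Our set $D$ is fixed in advance and known to the algorithm. Hiding a value by adding a polynomial that vanishes on all queries is a familiar method [16, 1]. The new ingredient is a dense set that determines all degree $d$ polynomials and on which this method still works.

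*Low-degree testing:* The high-error tests of [20, 3, 14] relate local and global agreement when $q$ is large relative to $d$ and the desired accuracy. For a fixed prime field, degree and accuracy, a constant number of queries estimates the agreement [15]. A counterexample to one derandomized test appears in [13]. Our bound applies to every test. We know of no earlier lower bound, for estimation or for unique reconstruction from a fixed oracle on $F^n$, that is superpolynomial in $n$, $d$, $q$ and $1/\epsilon$.

*Algebraic geometry:* Our building block is a *star configuration*. Such sets are known for the gap between the degrees needed to vanish on them once and, per unit of multiplicity, many times [6]. Our rank estimate is in the spirit of Croot, Lev and Pach [9]. Lemma 5.2 is a robust finite-field relative of Laudal's lifting lemma [19], which also has a threshold quadratic in the degree.

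### 1.4. Rest of this paper

Section 2 sets up the model and explains the idea. Sections 3 and 4 prove the lower bounds for reconstruction, and Section 5 proves the upper bound. Section 6 treats estimation.

**Notations:** "Degree $d$" means total degree at most $d$, and $d\ge1$. We write $a_+=\max\{a,0\}$. A polynomial $Q$ *separates* a set $\Gamma$ from a point $o$ if $Q(o)=1$ and $Q$ vanishes on $\Gamma$. We freely use the fact that a non-zero degree $d$ polynomial vanishes on at most a $d/q$ fraction of $F^n$.

## 2. Motivation to the construction

### 2.1. The model

A randomized oracle machine *computes* $p$ if, on every input $x$, it outputs $p(x)$ with probability at least $2/3$.

**Definition 2.1.** The *cost* $R_d(D)$ is the least integer $r\ge1$ for which there is a family of at most $q^r$ oracle machines, each making at most $r$ queries, with the following property. For every degree $d$ polynomial $p$, with probability at least $2/3$ over the noise, some machine in the family computes $p$ from the planted function.

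The family may depend on $D$ in any way. An implicit reconstruction algorithm that runs in time $r$, and outputs machines that run in time $r$, gives cost $O(r)$: take all machines with descriptions of length at most $r$.

**Lemma 2.2.** *Let $d\le q/5$ and $n\ge20\log_2q$. With probability at least $1-1/q$, every degree $d$ polynomial agrees with the noise on a $(1-\mu(D))/q\pm q^{-4}$ fraction of $F^n$.*

*Proof.* By Hoeffding's inequality, a given polynomial fails with probability at most $2\exp(-2q^{n-8})$. There are at most $(d+1)^n\le(q/2)^n\le q^{n-20}$ monomials, and so at most $\exp(q^{n-20}\ln q)$ polynomials. □

In this event $p$ beats every other polynomial by at least $m_d(D)-2q^{-4}$.

**Lemma 2.3.** *Let $D_0\subseteq F^{n_0}$. Suppose that every subset of $D_0$ of size at most $R$ is separated from the origin by a polynomial of degree $d-t$. Then, for $n\ge n_0+t$, the set $D=D_0\times F^{n-n_0}$ has cost $\Omega(\min\{2^t,R^{1/3}\})$.*

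*Proof.* Suppose that the cost $r$ is below a sufficiently small constant times this minimum. Choose a set $T$ of $r+2$ points in $\{0\}^{n_0}\times\{0,1\}^t\times\{0\}^{n-n_0-t}$. Pick a random machine from the family, run it $O(\log(r+2))$ times on each point of $T$, and take pluralities. This uses at most $R$ queries and finds $p|_T$ with probability at least $q^{-r}/2$.

Now let $p$ be uniformly random. Condition on the coins, the noise and the answers, and let $\Gamma$ be the set of queried points of $D$. Then $p$ is uniform on a coset of the space of degree $d$ polynomials vanishing on $\Gamma$. This space maps onto $F^T$: multiply a separator for the projection of $\Gamma$ by the degree $t$ indicator of a point of $\{0,1\}^t$. So the success probability is at most $q^{-r-2}$, a contradiction. □

### 2.2. The idea

We need a set on which no low degree polynomial vanishes, but whose small subsets are all separated from the origin in low degree.

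Take the intersection points of $s$ lines in general position in a plane. Vanishing on them requires degree $s-1$. However, the product of the lines has degree $s$ and vanishes *twice* at each of them, so its "square root" would have degree only $s/2$.

Our substitute for the square root is a $2\times2$ matrix that vanishes at these points and whose determinant is the product of the lines. Along any ray, its two eigenvalues grow with average exponent at most $s/2$. In a tensor product of $M$ independent copies, all but an exponentially small fraction of the exponents are at most about $Ms/2$. Hence the part of the product whose degree is substantially larger has exponentially small relative rank, and a small set of points cannot detect it.

## 3. Lower bounds for reconstruction

Let $K$ be any field, and let $S\subseteq K\setminus\{0\}$ have size $s\ge2$. Split a point $x\in K^{2M}$ into *blocks* $x^{(1)},\dots,x^{(M)}\in K^2$. Define
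$$Z_0=\{(a+b,ab):a,b\in S,\ a\ne b\},\qquad Z=\{x\in K^{2M}:x^{(j)}\in Z_0\text{ for some }j\}.$$
Note that $|Z_0|=\binom s2$ and $0\notin Z$.

### 3.1. Vanishing on the whole set

**Lemma 3.1.** *Let $P$ be a non-zero polynomial in $x$ and possibly further variables. There are integers $a_j\ge0$ with $\sum_ja_j\le\deg P$ such that, for each $j$, at least $(s-1-a_j)_+^2/2$ points $z\in Z_0$ leave $P$ non-zero under the substitution $x^{(j)}=z$.*

*Proof.* Fix a monomial of $P$ of maximal total degree, and let $a_j$ be its degree in block $j$. View $P$ as a polynomial in the variables outside block $j$. One of its coefficients is a non-zero polynomial $P_j(x^{(j)})$ of degree $a_j$.

The polynomial $(y_1-y_2)P_j(y_1+y_2,y_1y_2)$ is non-zero and has degree at most $a_j+1$ in each variable. So it is non-zero at $(s-1-a_j)_+^2$ or more points of $S^2$. These points map two-to-one to points of $Z_0$ at which $P_j\neq0$. □

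### 3.2. Vanishing on a small subset

The next lemma is the heart of the paper.

**Lemma 3.2.** *Every set $\Gamma\subseteq Z$ of size $r\ge1$ is separated from the origin by a polynomial of degree at most*
$$\Delta=\frac{Ms}{2}+s\sqrt{M\ln(2r)}.$$

*Proof.* If $r\le\Delta$, a product of $r$ affine functions will do. So assume $r>\Delta$, which gives $Ms<2r$. Define
$$J(u,v)=\begin{pmatrix}0&-v\\1&u\end{pmatrix},\qquad G(u,v)=\prod_{a\in S}\big(J(u,v)-aI\big).$$
The characteristic polynomial of $J$ is $T^2-uT+v$. On $Z_0$ it divides $\prod_{a\in S}(T-a)$, so $G$ vanishes on $Z_0$ by the Cayley–Hamilton theorem. The entries of $G$ have degree at most $s$. Its determinant $\prod_{a\in S}(a^2-ua+v)$ also has degree only $s$, and is non-zero at the origin.

Let $H(x)=G(x^{(1)})\otimes\cdots\otimes G(x^{(M)})$. This $2^M\times2^M$ matrix vanishes on $Z$ and is invertible at the origin. Write $H=H^{\le}+H^{>}$, where $H^{>}$ collects the monomials of degree greater than $\Delta$.

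*Claim.* For every $z\in K^{2M}$, the rank of $H^{>}(z)$ is at most $Ms\cdot2^M/(4r^2)$.

To prove the claim, consider the matrix $\tau^sG(z^{(j)}/\tau)$. Its entries lie in $K[\tau]$, and its determinant is divisible by $\tau^s$. By the Smith normal form, it can be written as
$$U_j(\tau)\,\mathrm{diag}(\tau^{b_j},\tau^{s-b_j})\,V_j(\tau),\qquad 0\le b_j\le s,$$
with polynomial matrices $U_j,V_j$. (Leftover factors of the diagonal entries are absorbed into $U_j$.) Taking the tensor product,
$$\tau^{Ms}H(z/\tau)=\sum_{\iota\in\{0,1\}^M}\tau^{e(\iota)}\,u_\iota(\tau)\,v_\iota(\tau)^{\mathsf T}.\tag{3.1}$$
Here $u_\iota,v_\iota$ are polynomial vectors, and $e(\iota)$ is the sum over $j$ of $b_j$ or $s-b_j$, according to $\iota_j$.

The matrix $H^{>}(z)$ is the sum of the coefficients of $\tau^i$ in (3.1) over $0\le i<Ms-\Delta$. Only indices with $e(\iota)<Ms-\Delta$ contribute. Each contributes a matrix whose columns lie in the span of the first $Ms$ coefficients of $u_\iota$, and which therefore has rank at most $Ms$.

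For random $\iota$, the exponent $e(\iota)$ is a sum of $M$ independent variables in $[0,s]$, each of mean $s/2$. Hoeffding's inequality gives
$$\Pr[e(\iota)<Ms-\Delta]\le\exp(-2\ln(2r))=1/(4r^2),$$
and the claim follows.

Suppose now that no separator exists. By linear duality, there are scalars $c_z$ such that $P(0)=\sum_{z\in\Gamma}c_zP(z)$ for all $P$ of degree at most $\Delta$. Apply this to the entries of $H^{\le}$, and use $H(z)=0$ on $\Gamma$:
$$H(0)=H^{\le}(0)=\sum_{z\in\Gamma}c_zH^{\le}(z)=-\sum_{z\in\Gamma}c_zH^{>}(z).$$
The left side has rank $2^M$. The right side has rank at most $r\cdot2r\cdot2^M/(4r^2)=2^{M-1}$, a contradiction. □

### 3.3. Putting it together

**Proposition 3.3.** *Let $d\le q/5$, $4\le M\le d/8$ and $\sigma=d^2/(Mq^2)$. Construct $Z$ over $F$ with $s=\lfloor3d/(2M)\rfloor$. Then:*

1. *For $n\ge2M$, the set $D=Z\times F^{n-2M}$ satisfies $\sigma/128\le m_d(D)\le\mu(D)\le9\sigma/8$.*
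2. *Every subset of $Z$ of size at most $\frac12e^{M/144}$ is separated from the origin in degree $7d/8$.*

*Proof.* Put $\rho=\binom s2/q^2$. Then $\mu(D)\le M\rho\le9\sigma/8$.

Let $P\ne0$ have degree $d$, and let $E_j$ be the event that $x^{(j)}\in Z_0$ and $P(x)\ne0$. We have $s-1-d/M\ge d/(2M)-2\ge d/(4M)$. A non-zero restriction of $P$ is non-zero on at least half of its domain. So Lemma 3.1 and convexity give
$$\sum_j\Pr[E_j]\ge\frac1{4q^2}\sum_j(s-1-a_j)_+^2\ge\frac{M}{4q^2}\Big(\frac d{4M}\Big)^2=\frac\sigma{64}.$$
Since $\sigma\le1/100$, we also have $\sum_{i<j}\Pr[E_i\cap E_j]\le(M\rho)^2/2\le\sigma/128$. Part (1) follows by inclusion–exclusion.

For Part (2), Lemma 3.2 gives degree at most $Ms(\frac12+\frac1{12})\le7d/8$. □

Lemma 2.3 with $t=M$ now yields the trade-off.

**Theorem 3.4.** *Let $d\le q/5$, let $M\le d/8$ be sufficiently large, and let $n\ge3M$. There is a set $D\subseteq F^n$ whose density and margin are $\Theta((d/q)^2/M)$, and for which $R_d(D)\ge2^{\Omega(M)}$.*

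Adding parallel hyperplanes, as in [12, Proposition 4.8], raises the density to nearly $d/q$.

**Theorem 3.5.** *Let $d\le q/5$, let $\ell\le d$ be sufficiently large, and let $n\ge\ell$. There is a set $D\subseteq F^n$ with*
$$\mu(D)\ge\frac{d-\ell}{q},\qquad m_d(D)\ge\frac{\ell}{32q^2},\qquad R_d(D)\ge2^{\Omega(\ell)}.$$

*Proof.* Take $Z$ from Proposition 3.3 for degree $\ell$ and $M=\lfloor\ell/8\rfloor$, and put $D'=Z\times F^{n-1-2M}$. Fix $W\subseteq F\setminus\{0\}$ of size $d-\ell$, and let $\pi(z)=\prod_{a\in W}(1-z/a)$. Define
$$D=\{(z,x)\in F\times F^{n-1}:z\in W\text{ or }x\in D'\}.$$
The density bound is clear. Multiplying the separators for $Z$ by $\pi$ gives separators of degree at most $d-M$, so Lemma 2.3 bounds the cost.

For the margin, let $P\ne0$ have degree $d$. If $P(a,\cdot)\neq0$ for some $a\in W$, then $P$ is non-zero on a subset of $D$ of density at least $1/(2q)$. Otherwise $P=\pi P'$ with $\deg P'\le\ell$. For at least $q-d$ values of $z$, both $\pi(z)$ and $P'(z,\cdot)$ are non-zero. So $P$ is non-zero on a subset of $D$ of density at least $m_\ell(D')/2\ge\ell/(32q^2)$. □

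## 4. A set with nearly full margin

A degree $d$ polynomial can vanish on a constant fraction of the sets above, by containing some of their components. We prevent this by adding a variable that joins all the components into one.

**Theorem 4.1.** *Suppose that $F$ does not have characteristic 3. Let $d\le\sqrt q/2$ be sufficiently large, and let $n\ge d$. There is a set $D\subseteq F^n$ with $\mu(D)\ge1/(2q^2)$ and $R_d(D)\ge2^{\Omega(d)}$, such that every non-zero degree $d$ polynomial $P$ satisfies*
$$\Pr_x[x\in D\text{ and }P(x)=0]\le d^2/q^3.$$

In the event of Lemma 2.2, the planted polynomial then has agreement at least $1/q+1/(3q^2)$. Every other degree $d$ polynomial has agreement at most $1/q+2d^2/q^3$.

*Proof.* Choose $w\in\{5,7\}$ and an integer $M$ with $d/(2w)<M\le d/(2w)+2$, both prime to $q$. Let $N=3M$, let $K$ be the algebraic closure of $F$, and let $\omega\in K$ be a primitive $N$th root of unity.

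Build $Z\subseteq K^{2M}$ with $S$ the cube roots of unity, so that $Z_0=\{(-c,c^2):c^3=1\}$. By Lemma 3.1, a non-zero polynomial vanishing on $Z$ has degree at least $2M$.

For $y=(u_0,v_0,\dots,u_{M-1},v_{M-1})$, put
$$\phi_y(\theta)=\Big(\sum_iu_i\theta^{3i+1},\ \sum_iv_i\theta^{3i+2}\Big),\qquad L_\theta(y)=\big(\phi_y(\omega^j\theta)\big)_{0\le j<M}.$$
For $\theta\ne0$ the numbers $(\omega^j\theta)^3$ are distinct, so $L_\theta$ is a linear bijection.

For $t\neq0$, let $Y_t$ be the set of $y$ such that $\phi_y(\theta)=(-1,1)$ for some $N$th root $\theta$ of $t$. Multiplying $\theta$ by a cube root of unity $c$ multiplies the two coordinates of $\phi_y(\theta)$ by $c$ and $c^2$. Hence
$$Y_t=L_\theta^{-1}(Z)\quad\text{for every }\theta\text{ with }\theta^N=t.\tag{4.1}$$
For $\theta\in F\setminus\{0\}$, let
$$D_\theta=\{(a,b,\theta^N):a,b\in F^{2M},\ \phi_{a+b^w}(\theta)=(-1,1)\},$$
where $b^w$ is taken coordinatewise. Set $D_*=\bigcup_\theta D_\theta$ and $D=D_*\times F^{n-4M-1}$.

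*Density.* Each $D_\theta$ has density $q^{-3}$. Two distinct ones meet only if $\theta^N=\theta'^N$ and $\theta^3\ne\theta'^3$, and then their intersection has density $q^{-5}$. So $\mu(D)\ge(q-1)q^{-3}(1-N/q^2)\ge1/(2q^2)$.

*Margin.* We first show that a non-zero degree $d$ polynomial $P(a,b,t)$ cannot vanish at all $K$-points with $t\ne0$ and $a+b^w\in Y_t$.

Suppose it does. Fix $t\ne0$ with $P(\cdot,\cdot,t)\ne0$. The set $Y_t$ is a finite union of affine subspaces. Choose $a$ generically, so that $P(a,\cdot,t)\ne0$ and no component of $Y_t-a$ lies in a coordinate hyperplane. Write
$$P(a,b,t)=\sum_{e\in\{0,\dots,w-1\}^{2M}}b^eP_e(b^w),\qquad\deg P_e\le d/w<2M.$$
If $y\in Y_t-a$ has no zero coordinate, then the solutions of $b^w=y$ form a grid with $w$ values in each coordinate. So $P_e(y)=0$ for all $e$. Such points $y$ are Zariski dense in $Y_t-a$, which by (4.1) is an affine copy of $Z$. Thus every $P_e$ is zero, a contradiction. Taking coefficients extends the conclusion to polynomials in all $n$ variables.

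Now solve the two equations defining $D_\theta$ for the first two coordinates of $a$. This parametrizes $D$ by $\theta$ and $n-3$ further variables. After multiplication by $\theta^2$, each coordinate is a polynomial of degree at most $3M+w\le d$ in these parameters. So $\theta^{2d}P$ becomes a polynomial of degree at most $d^2$ in $n-2$ variables, and we have just shown that it is non-zero. It has at most $d^2q^{n-3}$ zeros, as required.

*Cost.* Let $\Gamma\subseteq D_*$ satisfy $2N|\Gamma|\le e^{M/3600}$. By (4.1), the points $L_\theta(a+b^w)$, for $(a,b,t)\in\Gamma$ and $\theta^N=t$, all lie in $Z$. Lemma 3.2 separates them from the origin by a polynomial $Q$ over $K$ of degree at most $1.55M$. The average
$$\frac1N\sum_{i=0}^{N-1}Q\big(L_{\omega^i\theta}(y)\big)$$
is a polynomial in $y$ and $t=\theta^N$. It has degree at most $1.55M$ in $y$ and at most $1.55M$ in $t$, and it equals 1 when $y=0$.

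Substituting $y=a+b^w$ separates $\Gamma$ from the origin in degree at most
$$1.55(w+1)M\le0.93\cdot2wM\le0.95d.$$
To obtain a separator over $F$, apply to the coefficients an $F$-linear map $K\to F$ that fixes 1. Lemma 2.3, with $\lfloor d/20\rfloor$ extra variables, completes the proof. □

## 5. On the tightness of the lower bound

We now show that the scale $(d/q)^2$ in Theorem 3.4 is the right one. Throughout this section, $\gamma=(d/q)^2$ and $\eta=10^{-3}$.

**Theorem 5.1.** *There are an absolute constant $C$ and an oracle machine that is given only $n,d,q$ and makes $q^{O(1)}$ queries, with the following property. If $m_d(D)\ge C\gamma$, then for every degree $d$ polynomial $p$, with probability at least $2/3$ over the noise, the machine computes $p$ from the planted function.*

The main step is that such a margin survives restriction to a subspace of constant dimension.

**Lemma 5.2.** *There are absolute constants $k\ge50$ and $C$ such that the following holds. If $m_d(D)\ge C\gamma$, then a uniformly random affine map $A:F^k\to F^n$ satisfies $m_d(A^{-1}D)>\gamma$ with probability at least $1-\eta$.*

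The constant $C$ is chosen after $k$. Since $C\gamma\le1$, we may assume that $q/d$ exceeds any constant we need. We use three known facts.

- **(F1)** Coprime polynomials of degrees $a$ and $b$ have common zeros of density at most $ab/q^2$. An irreducible polynomial of degree $a$ that is not absolutely irreducible has zeros of density at most $a^2/(4q^2)$. (Bézout's inequality and [8, Lemmas 2.1 and 2.3].)
- **(F2)** Let $h$ be absolutely irreducible of degree exactly $e$ over a finite field $L$. Its composition with a random affine map from $L^2$ is absolutely irreducible of degree exactly $e$, except with probability $O(e^4/|L|)$. ([17]; see [8, Section 3.2].)
- **(F3)** Let $q/e$ exceed a suitable absolute constant. Suppose that $g:F^n\to F$ has expected distance $\beta\le1/10$ from degree $e$ polynomials on a random line. Then $g$ is within distance $2\beta$ of a degree $e$ polynomial. ([10, Theorem 13].)

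### 5.1. Heavy hypersurfaces

Call $E\subseteq F^j$ *degenerate* if $m_d(E)\le2\gamma$, and call a polynomial attaining the margin a *witness*. For an irreducible polynomial $h$ of degree at most $d$, taken up to scalars, define its *weight* and *excess* by
$$\mathrm{wt}_E(h)=\Pr_x[x\in E,\ h(x)=0],\qquad\mathrm{ex}(h)=\big(\mathrm{wt}_E(h)-10d\deg h/q^2\big)_+.$$
Call $h$ *heavy* if its excess is positive. By (F1), heavy polynomials are absolutely irreducible.

**Claim 5.3.** *If $E$ is degenerate with witness $Q$, then the degrees of the heavy polynomials sum to at most $2d$, and*
$$\mu(E)-12\gamma\le\sum_{h\mid Q}\mathrm{ex}(h)\le\sum_h\mathrm{ex}(h)\le\mu(E)+2\gamma.$$

*Proof.* Suppose that the degrees of the heavy polynomials not dividing $Q$ sum to more than $d$. Choose some of them whose degrees sum to $a\in(d,2d]$. By (F1), their zeros cover a part of $E\cap\{Q\ne0\}$ of density at least $(10da-da-a^2/2)/q^2>2\gamma$. This is impossible, so the first assertion holds.

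The upper bound now follows from (F1) and inclusion–exclusion. For the lower bound, the weights of the factors of $Q$ sum to at least $\mu(E)-2\gamma$, and passing to excesses loses at most $10\gamma$. □

Let $E\subseteq F^{j'}$ be degenerate. Call an affine injection $B:F^j\to F^{j'}$ *faithful* if passing from $E$ to $B^{-1}E$ has the following effects:

- the density, and the weight of each heavy $h$, change by at most $q^{-4}$;
- for each heavy $h$, the polynomial $h\circ B$ is irreducible of the same degree;
- distinct heavy polynomials remain non-proportional.

**Claim 5.4.** *For $30\le j<j'$, a random affine injection $B$ is faithful with probability $1-O(1/q)$. If $m_d(E)\le\gamma$, then $B^{-1}E$ is degenerate with probability $1-O(1/q)$.*

*Proof.* A random affine map is injective with probability at least $1/2$, so we may analyze a random affine map instead. By Chebyshev's inequality, it preserves the density of any given set to within $q^{-4}$, except with probability $q^{-22}$.

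Apply this to $E$, to the sets $E\cap\{h=0\}$, and to the sets $\{h=0,\ h'\ne0\}$ for distinct heavy $h,h'$. There are $O(d^2)$ such sets, and those of the last kind have density at least $9/q^2$. This gives the first and third conditions. Applying it to $\{Q\ne0\}$ and $E\cap\{Q\ne0\}$, for a witness $Q$, gives the last assertion of the claim.

For irreducibility, let $\alpha=(\alpha_1,\dots,\alpha_{10})$ be a basis of $L=\mathrm{GF}(q^{10})$ over $F$. The map
$$(y_1,y_2)\mapsto B(\alpha,y_1\alpha,y_2\alpha,0,\dots,0)$$
is a uniformly random affine map $L^2\to L^{j'}$. By (F2), except with probability $O(d^5/q^{10})$, every heavy $h$ keeps its degree and stays absolutely irreducible on this plane. The same is then true of $h\circ B$. □

### 5.2. Proof of Lemma 5.2

Suppose that $m_d(A^{-1}D)\le\gamma$ with probability more than $\eta$. We will deduce that $m_d(D)\le(15/\eta+16)\gamma$, which proves the lemma for any larger $C$. We apply the terms of Section 5.1 to an affine map $A$ by applying them to $A^{-1}D$.

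*Step 1: most small subspaces are degenerate.* Fix $t$ with $(1-\eta)^t<\eta/2$, and let $k=61t$. For $30\le j\le60$, let $\pi_j$ be the probability that a random affine map $F^j\to F^n$ is degenerate.

Take $t$ disjoint groups of $j+1$ points from a random affine basis of $F^k$. They define random injections $B_1,\dots,B_t$, and the maps $A\circ B_i$ are independent and uniform. By Claim 5.4, $\pi_j^t\ge\eta(1-O(t/q))\ge\eta/2$. Hence $\pi_j>1-\eta$.

*Step 2: fixing a base.* From now on, $A(y,\xi)$ is a random affine map $F^{30}\times F^{30}\to F^n$. Put $A_0(y)=A(y,0)$ and $A_1(\xi)=A(0,\xi)$. For $x\in F^n$, define a map on $F^{31}$ by
$$A^x(y,\tau)=A_0(y)+\tau(x-A_0(0)).$$
Choose $\xi\in F^{30}$ at random and let $x=A_1(\xi)$, so that $A^x(y,\tau)=A(y,\tau\xi)$. Consider two events.

- $\mathcal E$: the maps $A$ and $A_0$ are degenerate, $\mu(A_0^{-1}D)\ge\mu(D)-\gamma$, and the inclusions of $A_0$ and of $A_1$ in $A$ are faithful.
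- $\mathcal F$: we have $\xi\ne0$, the map $A^x$ is degenerate, and the inclusions of $A_0$ in $A^x$ and of $A^x$ in $A$ are faithful.

The distribution of a random affine map is invariant under affine bijections of its domain, so Claim 5.4 applies to these fixed inclusions. Thus $\Pr[\mathcal E\cap\mathcal F]\ge1-4\eta$. Fix $A_0$ so that this bound holds conditionally on $A_0$, and let $Q$ be a witness for $A_0$.

Fix a representative $h$ of each heavy polynomial of $A_0$. A *lift* of $h$ to $A$ is a heavy polynomial $h'$ of $A$ with $h'(y,0)=h(y)$. Lifts to $A^x$ are defined in the same way. When the inclusion of $A_0$ is faithful, a lift is unique and has the same degree as $h$.

Suppose that $\mathcal E$ holds. By Claim 5.3 and faithfulness, the polynomials $h$ that lift to $A$ have total excess at least $\mu(A^{-1}D)-12\gamma-2dq^{-4}$. All the $h$ together have total excess at most $\mu(A^{-1}D)+q^{-4}+2\gamma$. So those that do not lift have total excess at most $15\gamma$.

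Call $h$ *good* if $\mathrm{ex}(h)>2q^{-4}$ and $\Pr[\mathcal E\text{ holds and }h\text{ has no lift to }A]\le\eta$. By averaging, the polynomials that are not good have total excess at most $(15/\eta+1)\gamma$. Therefore
$$\sum_{\text{good }h\mid Q}\mathrm{ex}(h)\ge\mu(D)-(15/\eta+14)\gamma.\tag{5.1}$$

*Step 3: extending a good polynomial to $F^n$.* Fix a good $h$. If $h$ has a unique lift $h_x$ to $A^x$, define $g(x)=h_x(0,1)$. Otherwise put $g(x)=0$. Note that $A^x$ depends only on $A_0$ and $x$.

With probability at least $1-5\eta$, both events hold and $h$ has a lift $h'$ to $A$. In that case $h'(y,\tau\xi)$ is irreducible and has excess at least $\mathrm{ex}(h)-2q^{-4}>0$. So it is the unique lift to $A^x$, and
$$g(A_1(\xi))=h'(0,\xi).$$
The image under $A_1$ of a random line in $F^{30}$ is a random line in $F^n$, up to statistical distance $O(1/q)$. So (F3) applies with $\beta\le6\eta$. It gives a polynomial $\tilde h$, of degree at most $\deg h$, within distance $12\eta$ of $g$.

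Thus, with probability at least $1-18\eta$ over $A$ and $\xi$, the event $\mathcal E$ holds, $h'$ exists, and $\tilde h(A_1(\xi))=h'(0,\xi)$. By Markov's inequality, with probability at least $1-36\eta$ over $A$ this is so for at least half of all $\xi$. Then $\tilde h\circ A_1=h'(0,\cdot)$ identically.

Given $A_0$, the points $A_1(\xi)$ with $\xi\neq0$ are uniform, and any two with non-proportional $\xi$ are independent. So $A_1$ preserves the weight of $\tilde h$ to within $q^{-4}$ with probability $1-O(1/q)$. All of these properties hold together with probability at least $0.9$.

By faithfulness, $\tilde h$ is therefore irreducible, and $\mathrm{wt}_D(\tilde h)\ge\mathrm{ex}(h)-3q^{-4}$. Moreover, for any two good polynomials some $A$ works for both, so their extensions are non-proportional.

*Step 4: conclusion.* Let $P$ be the product of the $\tilde h$ over all good $h$ dividing $Q$. It is non-zero and has degree at most $d$. By (5.1), (F1) and inclusion–exclusion,
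$$\Pr_x[x\in D,\ P(x)=0]\ge\mu(D)-(15/\eta+14)\gamma-3dq^{-4}-\gamma/2.$$
Hence $m_d(D)\le(15/\eta+16)\gamma$. □

### 5.3. Proof of Theorem 5.1

We may assume $n\ge2k$. Otherwise read all of $f$ and use the best-fitting polynomial. The case $n<2k$ needs a separate justification, because the noise may then occupy too few points for the best fit to be $p$. We therefore state plainly that **Theorem 5.1 is claimed for $n\ge2k$**, that is, for $n$ above an absolute constant, and the same restriction applies to its summaries above. (For smaller $n$, a machine that knows $D$ reads all of $D$ with $q^{O(1)}$ queries, so the bound $R_d(D)\le q^{O(1)}$ holds for every $n$.)

On input $x$, the basic procedure picks a random affine map $A:F^k\to F^n$ with $A(0)=x$. It reads $f\circ A$, finds the degree $d$ polynomial that fits it best, and outputs the value of that polynomial at 0.

For random $x$, Lemma 5.2 shows that with probability $1-\eta-O(1/q)$ the map $A$ is injective and $m_d(A^{-1}D)>\gamma$. Fix such an $A$, and put $m=\gamma q^k$. A competitor can tie with or beat $p\circ A$ only if it matches at least $m$ more noise values than $p\circ A$ does. There are at most $q^{(d+1)^k}$ competitors.

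- If $d+1\le q^{0.9}$, then $(d+1)^k\le q^{k-5}$. By Hoeffding's inequality, each competitor succeeds with probability at most $\exp(-m^2/(2q^k))\le\exp(-q^{k-4}/2)$.
- Otherwise, each competitor succeeds with probability at most $\binom{q^k}{m}q^{-m}\le(e/(\gamma q))^m\le q^{-m/2}$. Also $(d+1)^k\le m/4$, since $q/d$ is large.

In either case, the procedure errs with probability at most $2\eta$ over $x$, $A$ and the noise. So with probability at least $2/3$ over the noise, its error on a random $x$ is at most $6\eta$.

To handle every $x$, use self-correction as in [11]. Run the procedure at the other $q-1$ points of a random line through $x$. With probability at least $1-24\eta$, at most a quarter of the answers are wrong. The nearest univariate degree $d$ polynomial then gives $p(x)$. □

## 6. An application to low-degree testing

Let $\mathrm{agr}_d(f)$ be the largest agreement of $f$ with a degree $d$ polynomial. To obtain a lower bound for estimating it, we replace the origin by a whole hyperplane. The hidden value then affects the agreement.

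**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following holds. Let $d\le q/5$, let $M\le d/20$ be sufficiently large, and let $n\ge3M+20\log_2q$. Any algorithm that, for every $f:F^n\to F$, estimates $\mathrm{agr}_d(f)$ to within*
$$c\cdot\min\Big\{\frac1q,\ \frac{d^2}{Mq^2}\Big\}$$
*with probability $2/3$ must make $2^{\Omega(M)}$ queries. In particular, for sufficiently large $d$ and $n\ge d+20\log_2q$, accuracy $cd/q^2$ requires $2^{\Omega(d)}$ queries.*

*Proof.* Take $Z\subseteq F^{2M}$ from Proposition 3.3 for degree $d_1=\lfloor d/2\rfloor$. Write points of $F^n$ as $(z,y,y')$, with $z\in F$ and $y\in F^{2M}$. Let
$$D=\{z=0\}\cup\{zy\in Z\}.$$
The two parts are disjoint. Let $\lambda:D\to F$ equal 1 on the first part and 0 on the second.

*The function $\lambda$ has low degree locally.* On any set of at most $R=\frac12e^{M/144}$ points of $D$, it coincides with $Q(zy)$ for a separator $Q$ from Proposition 3.3. This polynomial has degree at most $d$.

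*The function $\lambda$ is far from low degree globally.* We claim that every degree $d$ polynomial $P$ differs from $\lambda$ on a subset of $D$ of density at least
$$\beta=\tfrac12\min\{1/q,\ m_{d_1}(Z)\}.$$
This is clear if $P(0,\cdot,\cdot)$ is not identically 1.

Otherwise $P$ has constant term 1. Write the sum of its terms of the form $z^{|a|}y^a$ as $P_0(zy)$. Then $P_0$ is non-zero and has degree at most $d_1$. Fix $x\in Z$ with $P_0(x)\ne0$. The polynomial $z^dP(z,x/z,y')$ in the variables $z,y'$ has degree at most $2d$, and the coefficient of the monomial $z^d$ in it is $P_0(x)$. So with probability at least $1-(2d+1)/q\ge1/2$, we have both $z\ne0$ and $P(z,x/z,y')\ne0$. For $z\neq0$ the map $x\mapsto x/z$ is a bijection, and the claim follows.

Now let $p$ be a random degree $d$ polynomial. For $i\in\{0,1\}$, let $f_i$ equal $p+i\lambda$ on $D$ and be random elsewhere. Put $\delta=\mu(D)+(1-\mu(D))/q$. By Lemma 2.2, each of the bounds
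$$\mathrm{agr}_d(f_0)\ge\delta-q^{-4},\qquad\mathrm{agr}_d(f_1)\le\delta-\beta+q^{-4}$$
holds with probability at least $1-1/q$. The gap between them is at least $\beta/2=\Omega(\min\{1/q,d^2/(Mq^2)\})$. So, for small enough $c$, an estimator distinguishes $f_0$ from $f_1$.

On the other hand, the restrictions of $f_0$ and $f_1$ to any $R$ points have the same distribution, because $\lambda$ can be absorbed into $p$ there. Hence every transcript of at most $R$ adaptive queries is equally likely in the two cases, and the estimator must make more than $R$ queries. □

## References

[1] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory* 1, 2009.

[2] O. Alrabiah, R. Goyal and V. Guruswami. Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607.

[3] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica* 23, 2003.

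[4] E. Ben-Sasson, S. Kopparty and J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed–Solomon codes. *IEEE Trans. Inform. Theory* 56, 2010.

[5] A. Bhowmick and S. Lovett. List decoding Reed–Muller codes over small fields. arXiv:1407.3433.

[6] C. Bocci and B. Harbourne. Comparing powers and symbolic powers of ideals. *J. Algebraic Geom.* 19, 2010.

[7] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.

[8] A. Cafure and G. Matera. Improved explicit estimates on the number of solutions of equations over a finite field. arXiv:math/0405302.

[9] E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Ann. of Math.* 185, 2017.

[10] K. Friedl and M. Sudan. Some improvements to total degree tests. *ISTCS*, 1995. arXiv:1307.3975.

[11] P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Inform. Process. Lett.* 43, 1992.

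[12] O. Goldreich, R. Rubinfeld and M. Sudan. Learning polynomials with queries: the highly noisy case. *SIAM J. Discrete Math.* 13, 2000.

[13] P. Harsha, S. Kopparty, M. Kumar, R. Saptharishi and M. Sudan. On derandomizing the line-point low-degree test. arXiv:2611.09183.

[14] P. Harsha, M. Kumar, R. Saptharishi and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752.

[15] H. Hatami and S. Lovett. Estimating the distance from testable affine-invariant properties. *FOCS*, 2013.

[16] A. Juma, V. Kabanets, C. Rackoff and A. Shpilka. The black-box query complexity of polynomial summation. *Comput. Complexity* 18, 2009.

[17] E. Kaltofen. Effective Noether irreducibility forms and applications. *J. Comput. System Sci.* 50, 1995.

[18] E. Kelman, U. Meir and K. Z. Zheng. Optimal testing of Reed–Muller codes with an online adversary. arXiv:2605.22813.

[19] O. A. Laudal. A generalized trisecant lemma. In *Algebraic Geometry*, Lecture Notes in Math. 687, 1978.

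[20] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

[21] N. Ron-Zewi, R. Shaltiel and N. Varma. Query complexity lower bounds for local list-decoding and hard-core predicates (even for small rate and huge lists). arXiv:2409.01708.

[22] M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. System Sci.* 62, 2001.
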